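# Spectra and consistent colorings of simple graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coloring of a graph is consistent, in the sense of Bolla and Tusnády, if the vectors of sum zero that are constant on its classes all lie in one eigenspace of the Laplacian. We ask how many different eigenvalues of a single graph can arise in this way. A weighted graph on $n$ vertices may have $n-1$ of them. We prove that a simple graph, regular or not, has at most $(3n^2)^{1/3}+1$. If $n$ runs through the powers of 2, the maximum is asymptotic to $(3n^2/4)^{1/3}$. More generally, if $n$ runs through the powers of a fixed prime $p$, the maximum for colorings with $p$ colors is asymptotic to $(3n^2/(p^3-p^2))^{1/3}$. If $n$ is square-free, the maximum over all consistent colorings is only the number of prime factors of $n$.

## 1. Basic notations

Let $G=(V,W)$ be a graph on $n$ vertices with a symmetric, nonnegative weight matrix $W$ of zero diagonal. Let $D$ be the diagonal matrix of the degrees $d_v$, and $C=D-W$ the Laplacian. The graph is *simple* if every weight is 0 or 1.

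A *$k$-coloring* ($k\ge2$) is a partition $P$ of $V$ into $k$ nonempty classes. Let $F(P)$ be the $(k-1)$-dimensional space of the vectors that are constant on the classes and have sum zero. Following Bolla and Tusnády [4], we call $P$ *consistent*, with eigenvalue $\lambda$, if $Cu=\lambda u$ for all $u\in F(P)$. By [4, Theorem 2.3] and its proof, this happens exactly when

$$\sum_{v'\in S}w_{vv'}=\lambda\frac{|S|}{n}\qquad\text{for every class } S \text{ and every } v\notin S. \tag{1.1}$$

Merging classes preserves consistency. Hence an eigenvalue belongs to some consistent coloring if and only if it has an eigenvector taking exactly two values. Such an eigenvalue will also be called *consistent*.

In [4] one coloring is fixed, and its eigenvalue may lie anywhere in the spectrum. Our question is how much of the spectrum of one graph can be consistent.

With arbitrary weights, all of it can. Give the weight $2^i$ to the edges of direction $i$ in the cube on $n=2^r$ vertices ($0\le i<r$). The nontrivial characters are then $\pm1$ eigenvectors with $n-1$ different eigenvalues. In the language of codes this is an extremal example for the number of weights, a problem studied by Shi, Zhu, Solé and Cohen [11].

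Simple graphs do equally well if three values are allowed. Join $v_j$ to all earlier vertices whenever $n-j$ is even. For $2\le j\le n$, the vector $(1,\dots,1,1-j,0,\dots,0)$ with $j-1$ ones has eigenvalue $(n+j)/2$ or $(n-j+1)/2$, according as $n-j$ is even or odd (cf. Merris [10]). These are $n-1$ different integers. We shall see that two-valued eigenvectors of simple graphs are much more restricted.

For regular graphs, consistent colorings are the $\mu$-equitable partitions of Bailey, Cameron, Gavrilyuk and Goryainov [1]. Those with equal classes are fair and tolerant colorings in the sense of Beers and Mulas [3]. Graphs having one $\pm1$ eigenvector are described in [6], and graphs having an orthogonal basis of them are studied in [2]. We know of no earlier treatment of our question. For regular graphs, a bound $O(n^{2/3})$ on the number of integer eigenvalues follows routinely from $\operatorname{tr}W^2\le n^2$. The last example shows that this fails without regularity.

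## 2. Independent colorings

**Definition 2.1.** Two colorings are *independent* if $|S\cap S'|=|S||S'|/n$ for every class $S$ of the first and every class $S'$ of the second.

Equivalently, their spaces $F(P)$ are orthogonal. In particular, consistent colorings with different eigenvalues are independent.

**Theorem 2.2.** *Suppose that all weights of $G$ lie in $[0,1]$. Let $P_1,\dots,P_m$ be pairwise independent consistent colorings, where $P_i$ has $r_i+1$ classes and eigenvalue $\lambda_i$. Put $\bar\lambda=\sum r_i\lambda_i/\sum r_i$. Then*

$$\sum_{i=1}^m r_i(\lambda_i-\bar\lambda)^2\le \frac{n^2}{4}. \tag{2.1}$$

Nothing is assumed here about the degrees or the sizes of the classes.

**Proof.** Let $\Pi_i$ be the orthogonal projection onto $F(P_i)$, and $a_i(v)$ its diagonal entry at $v$. If $v$ lies in the class $S$ of $P_i$, then $a_i(v)=1/|S|-1/n$. Thus $a_i$ depends only on the $i$th coloring, and independence gives

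$$\sum_v a_i(v)=r_i,\qquad \sum_v a_i(v)a_j(v)=\frac{r_ir_j}{n}\quad(i\ne j). \tag{2.2}$$

The column of $W$ belonging to $v$ is $w_v=(d_vI-C)e_v$, so $\Pi_iw_v=(d_v-\lambda_i)\Pi_ie_v$. The spaces $F(P_i)$ are orthogonal to each other and to the constants. By Bessel's inequality,

$$\sum_i a_i(v)(\lambda_i-d_v)^2\le\|w_v\|^2-\frac{d_v^2}{n}\le d_v-\frac{d_v^2}{n}\le\frac n4 .$$

A weighted variance is at most the mean square deviation from any number. This eliminates the degree:

$$\sum_{i<j}a_i(v)a_j(v)(\lambda_i-\lambda_j)^2\le\Big(\sum_i a_i(v)\Big)\sum_i a_i(v)(\lambda_i-d_v)^2\le\frac n4\sum_i a_i(v).$$

Summing over $v$ and using (2.2), we get

$$\sum_{i<j}r_ir_j(\lambda_i-\lambda_j)^2\le\frac{n^2}{4}\sum_i r_i .$$

The left-hand side equals $(\sum_i r_i)\sum_i r_i(\lambda_i-\bar\lambda)^2$. □

The constant $1/4$ cannot be lowered. For an odd prime power $q$, choose half of the $q+1$ directions in $\mathbb F_q^2$, and join two points if their line has a chosen direction. In this Latin square graph the parallel classes are consistent colorings with eigenvalues $q(q\pm1)/2$, and the left-hand side of (2.1) is $n(n-1)/4$. Only two eigenvalues occur, however. The main task below is to approach equality with eigenvalues that are all different and as close together as divisibility permits.

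## 3. The number of consistent eigenvalues

**Definition 3.1.** Let $M_k(n)$ be the largest number of different eigenvalues belonging to consistent $k$-colorings of one simple graph on $n$ vertices. Let $E_k(n)$ be the same maximum when only colorings with classes of equal size are admitted. Put

$$c_k=\Big(\frac{3}{k^2(k-1)}\Big)^{1/3}.$$

Clearly $E_k(n)\le M_k(n)\le M_2(n)$, and $M_2(n)$ counts all consistent eigenvalues.

**Theorem 3.2.** *For all $n,k\ge2$,*

$$M_k(n)\le\Big(\frac{3n^2}{k-1}\Big)^{1/3}+1,\qquad E_k(n)\le c_kn^{2/3}+1 .$$

*If $n$ is a power of the prime $p$, then also $M_p(n)\le c_pn^{2/3}+1$.*

Let $[n]_p$ denote the largest power of $p$ dividing $n$.

**Theorem 3.3.** *Let $p$ be a fixed prime, and let $n\to\infty$ in such a way that $[n]_p/n^{2/3}\to\infty$. Then*

$$E_p(n)=(c_p+o(1))\,n^{2/3},$$

*and connected graphs attain this asymptotic value.*

**Corollary 3.4.** *Let the prime $p$ and the integer $k\ge2$ be fixed.*

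(a) *If $n$ runs through the powers of $p$, then $M_p(n)\sim c_pn^{2/3}$.*

(b) *As $n$ runs through all integers, $\max_{n'\le n}E_p(n')\sim c_pn^{2/3}$.*

(c) *The order of magnitude of $\max_{n'\le n}M_k(n')$ is $n^{2/3}$.*

For $p=2$, part (b) says that the largest number of Laplacian eigenvalues with $\pm1$ eigenvectors, in a simple graph on at most $n$ vertices, is asymptotic to $(3n^2/4)^{1/3}$.

To prove Theorem 3.3 we first construct a matrix of bounded size whose entries have nearly constant modulus, apart from a small proportion, and whose eigenvalues are proportional to $\pm1,\dots,\pm g$. This step resembles the flat polynomials of Kahane [9] in its aim, though not in its method. A Kronecker product then gives each eigenvalue a large multiplicity, and a small integer perturbation splits it. The signed unions of lines used throughout are the partial spread construction of Dillon [7].

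## 4. Proof of theorems

The prime $p$ is fixed. The letter $\chi$ denotes a nontrivial additive character of $\mathbb F_p$, and $\psi=\sum_\chi\chi$. Thus $\psi(0)=p-1$ and $\psi(z)=-1$ otherwise. An *orthogonal family* is a family of pairwise independent random variables on a finite probability space, each uniformly distributed on $\mathbb F_p$. For a matrix, $\|\cdot\|_\infty$ is the largest modulus of an entry.

**Lemma 4.1.** *Let $0<\varepsilon<1$. For every sufficiently large $X$ there are an integer $g$ with $(1-\varepsilon)X\le g\le X$ and an orthogonal family $\zeta_a^\sigma$ ($1\le a\le g$, $\sigma=\pm1$) such that the matrix*

$$K(\omega,\omega')=\sum_{a,\sigma}\sigma a\,\psi\big(\zeta_a^\sigma(\omega)-\zeta_a^\sigma(\omega')\big) \tag{4.1}$$

*satisfies $\|K\|_\infty\le(1+\varepsilon)\sqrt{2(p-1)g^3/3}$.*

Note that the mean square of $K$ is $2(p-1)\sum_{a\le g}a^2$, so the bound is asymptotically the smallest possible.

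**Proof.** We use two powers $q,Q$ of $p$ and a large real number $H$. The symbols $o$ and $O$ refer to $H\to\infty$ with $q,Q$ fixed. There are three ingredients.

(i) Choose representatives $\theta_1,\dots,\theta_f$ of the nonzero $\mathbb F_p$-linear forms on $\mathbb F_q^2$ up to proportionality, so $f=(q^2-1)/(p-1)$. They form an orthogonal family. Each vanishes on exactly one of the $q+1$ lines over $\mathbb F_q$ through the origin. Give these lines signs with sum 0 or 1, and let $\gamma_b$ be the sign of the line of $\theta_b$. The sum of $\psi(\theta_b(y))$ over the forms belonging to a line $\Lambda$ is $q1_\Lambda(y)-1$. Therefore

$$\Big|\sum_b\gamma_b\psi(\theta_b(y))\Big|\le q+1\qquad(y\in\mathbb F_q^2). \tag{4.2}$$

(ii) Put $L=\lfloor Q/2\rfloor$. In $\mathbb F_Q^2$ take $2L$ different lines $\Lambda_j^\rho$ through the origin ($1\le j\le L$, $\rho=\pm1$). Let $\xi_{jl}^\rho$ ($0\le l\le Q-2$) be the nonzero $\mathbb F_p$-linear forms vanishing on $\Lambda_j^\rho$. For every $\chi$,

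$$\sum_{\rho,l}\rho\,\chi(\xi^\rho_{jl}(x))=Q\big(1_{\Lambda_j^{+}}(x)-1_{\Lambda_j^{-}}(x)\big). \tag{4.3}$$

For a given $x$, this is nonzero for at most one $j$.

(iii) Call a square matrix $A$ over $\mathbb F_p$ a *Butson matrix* if, for every $\chi$, the matrix with entries $\chi(A(r,z))$ has orthogonal rows, and hence orthogonal columns. Such matrices exist in order $p$ (the multiplication table), in order $2p$ (Butson [5]), and, for $p=2$, in order 12 (a Hadamard matrix). Put $\ell=2$ if $p$ is odd and $\ell=3$ if $p=2$. Kronecker products give Butson matrices of all orders

$$h=\ell^up^v,\qquad \ell^u\ge Q^2,\quad v\ge2u.$$

Since $\log\ell/\log p$ is irrational, the quotient of consecutive numbers of this form tends to 1. We may therefore choose such orders

$$h_j=(1+o(1))Hj^{-1/3}\qquad(1\le j\le L).$$

For $h_j=\ell^up^v$, index the rows and columns of a Butson matrix $A_j$ by the ring $R_j=\mathbb F_{\ell^u}\times\mathbb F_{p^v}$. Both fields have at least $Q^2$ elements. Hence there is a map $\pi_j:\mathbb F_Q^2\to R_j$ for which $\pi_j(x)-\pi_j(x')$ is invertible whenever $x\ne x'$.

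*The family.* A point $\omega$ consists of independent uniform coordinates $x\in\mathbb F_Q^2$, $z_j\in R_j$ and $y_{jc}\in\mathbb F_q^2$ ($j\le L$, $c\in R_j$). Number the quintuples $(j,c,l,r,b)$, where $c,r\in R_j$, lexicographically by $a=1,\dots,g$. Then

$$g=(Q-1)f\sum_jh_j^2=(1+o(1))(Q-1)fH^2\sum_{j\le L}j^{-2/3}. \tag{4.4}$$

With $\rho=\sigma\gamma_b$, define

$$\zeta_a^\sigma=\theta_b(y_{jc})+\xi_{jl}^\rho(x)+A_j\big(r,\,z_j+c\pi_j(x)\big).$$

Consider two of these variables. If their triples $(j,c,b)$ differ, their first terms are independent and uniform, even given $x$ and all $z_j$. If the triples agree, their difference does not involve $y_{jc}$, so it suffices to see that the difference is uniform. For $r\ne r'$ this follows, given $x$, from the orthogonality of the rows of $A_j$. For $r=r'$ the difference is a nonzero linear form in $x$. So the family is orthogonal.

*The estimate.* Mark the coordinates of $\omega'$ by primes. Then $K(\omega,\omega')$ is the sum over $\chi,\rho,j,c,l,r,b$ of

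$$a\cdot\gamma_b\chi\big(\theta_b(y_{jc}-y'_{jc})\big)\cdot\rho\chi\big(\xi^\rho_{jl}(x-x')\big)\cdot\chi\big(A_j(r,z_j+c\pi_j(x))-A_j(r,z'_j+c\pi_j(x'))\big).$$

If $x=x'$, the sum over $\rho$ vanishes. Let $x\ne x'$. For every $j$, exactly one $c$ satisfies $z_j+c\pi_j(x)=z'_j+c\pi_j(x')$. The sum of the last factor over $r$ is $h_j$ for this $c$, and zero for the others.

The lexicographic order gives

$$a=a_{jc}+lh_jf+a'_{jrb},\qquad 0\le a_{jc}\le Qf\sum_{i\le j}h_i^2,\qquad 1\le a'_{jrb}\le h_jf .$$

Split $K=K_1+K_2+K_3$ according to these three terms.

In $K_1$ the sums over $r$ and over $(\rho,l)$ leave at most one pair $(j,c)$, and they do not depend on $\chi$. By (4.2) and $\sum_{i\le j}i^{-2/3}\le3j^{1/3}$,

$$|K_1|\le\max_{j,c}\,a_{jc}(q+1)Qh_j\le(3+o(1))Q^2f(q+1)H^3 .$$

In $K_2$ the sum over $r$ leaves one $c$ for each $j$, so $K_2=O(H^2)$. In $K_3$ the sum (4.3) leaves at most one $j$. Estimating the other sums by the number of their terms, we get

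$$|K_3|\le\max_j\,pQ\cdot h_j^2f\cdot h_jf\le(1+o(1))pQf^2H^3 .$$

By (4.4), the quotient $\|K\|_\infty/\sqrt{2(p-1)g^3/3}$ is thus at most

$$\frac{3Q^2f(q+1)+pQf^2}{\sqrt{2(p-1)/3}\,\big((Q-1)f\sum_{j\le L}j^{-2/3}\big)^{3/2}}+o(1).$$

As $Q\to\infty$ we have $\sum_{j\le L}j^{-2/3}\sim3(Q/2)^{1/3}$, and the fraction tends to $(q+1)/\sqrt{q^2-1}$. Choose first $q$ and then $Q$ so that the fraction is below $1+\varepsilon$. Finally, choose $H$ so that the main term of (4.4) is $(1-\varepsilon/2)X$. □

The size of this probability space is not a power of $p$. The next lemma repairs that.

**Lemma 4.2.** *Let $Z\subset\mathbb F_p^N$ be the set of the vectors of values taken by an orthogonal family of $N\ge2$ variables. Let $Z'$ consist of the vectors that differ from some member of $Z$ in at most two coordinates. Then there is an orthogonal family $\zeta_1,\dots,\zeta_N$ on a uniform probability space $\Omega$ such that $|\Omega|$ is a power of $p$ and the set of the vectors of values is exactly $Z'$.*

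**Proof.** Let $\mathcal A$ be the affine space of the signed measures on $Z'$ whose two-dimensional marginals all equal the uniform distribution. Add to the given random vector an independent one, uniform among the vectors with at most two nonzero coordinates. The law of the sum belongs to $\mathcal A$ and is positive throughout $Z'$.

Fix $z^0\in Z$. For $z\in\mathbb F_p^N$, let $z^I$ agree with $z$ on the index set $I$ and with $z^0$ elsewhere. The integer combination of point masses

$$\sum_{i<j}\delta_{z^{\{i,j\}}}-(N-2)\sum_i\delta_{z^{\{i\}}}+\binom{N-1}{2}\delta_{z^0}$$

is supported on $Z'$ and has the same two-dimensional marginals as $\delta_z$. Its average over all $z$ is a point of $\mathcal A$ with coordinates in $\mathbb Z[1/p]$.

The direction space of $\mathcal A$ has a basis of integer vectors, so such points are dense in $\mathcal A$. One of them is therefore positive throughout $Z'$. Multiply it by a power of $p$ that clears the denominators, and let $\Omega$ contain each vector with the resulting multiplicity. □

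The added vectors have a second use.

**Lemma 4.3.** *Let $\Omega$ be as in Lemma 4.2. For every $z\in\mathbb F_p$ and every integer $x\ge0$ there is an integer matrix $S(z,x)$, indexed by $\Omega$ and having constant row sums, such that*

$$S(z,x)^{\mathrm T}=S(-z,x),\qquad S(z,x)\,\chi(\zeta_a)=x\chi(-z)\,\chi(\zeta_a)$$

*for all $a$ and $\chi$, and*

$$\|S(z,x)\|_\infty\le \frac{pNx}{|\Omega|}+c_\Omega,$$

*where $c_\Omega$ does not depend on $z$ or $x$.*

**Proof.** Fix $\omega^0\in\Omega$ whose vector of values $z^0$ lies in $Z$. For every $a$ and every $y\ne z_a^0$ there is a point $\omega^{a,y}$ whose vector is obtained from $z^0$ by changing the $a$th coordinate to $y$.

Let the columns of $U_z$ be the all-ones vector and, for these pairs $(a,y)$, the indicators of $\{\zeta_a-z=y\}$. Put $U=U_0$. Let the corresponding columns of $\Gamma$ be $e_{\omega^0}$ and $e_{\omega^{a,y}}-e_{\omega^0}$. Then $\Gamma^{\mathrm T}U=I$. Also $U^{\mathrm T}U_z=U_{-z}^{\mathrm T}U$, because the law of any pair $(\zeta_a,\zeta_b)$ is unchanged when $z$ is added to both members. Consequently the integer matrices

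$$S_z=U_z\Gamma^{\mathrm T}+\Gamma U_{-z}^{\mathrm T}-\Gamma U^{\mathrm T}U_z\Gamma^{\mathrm T}$$

satisfy $S_zU=U_z$ and $S_z^{\mathrm T}=S_{-z}$. So $S_z$ fixes the constants and takes $\chi(\zeta_a)$ to $\chi(\zeta_a-z)$.

Next put

$$S'_z(\omega,\omega')=\sum_a\psi\big(\zeta_a(\omega')-\zeta_a(\omega)+z\big).$$

This matrix has zero row sums, transpose $S'_{-z}$, and entries of modulus at most $pN$. By pairwise independence it takes $\chi(\zeta_a)$ to $|\Omega|\chi(\zeta_a-z)$. Write $x=x'|\Omega|+x''$ with $0\le x''<|\Omega|$, and set $S(z,x)=x'S'_z+x''S_z$. □

**Lemma 4.4.** *Let $B$ be a symmetric integer matrix with constant row sums, indexed by a set $V_0$ of at least two elements. Let $s\ge2\|B\|_\infty+4$ be an integer. Then there are a connected simple graph on $V_0\times\mathbb Z_s$ and a number $d$ with the following property. If $Bu=\mu u$ and $u$ has sum zero, then $\tilde u(v,i)=u(v)$ satisfies $C\tilde u=(d-\mu)\tilde u$.*

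**Proof.** Add $\lfloor s/2\rfloor$ to every entry of $B$. The resulting matrix $B'$ has entries in $[2,s]$ and a constant row sum $d$, and $B'u=\mu u$. For $v\ne v'$, join $(v,i)$ to $(v',i')$ if the least nonnegative residue of $i+i'$ modulo $s$ is smaller than $B'(v,v')$. Then

$$C\tilde u(v,i)=\sum_{v'}B'(v,v')\big(u(v)-u(v')\big)=(d-\mu)u(v).$$

The edges with $i+i'\in\{0,1\}$ already make the graph connected. □

**Proof of Theorem 3.2.** In a simple graph, (1.1) shows that $\lambda|S|/n$ is an integer for every class $S$. Summing over the classes, we see that $\lambda$ is an integer. Moreover,

$$\text{the reduced denominator of } |S|/n \text{ divides } \lambda. \tag{4.5}$$

Thus $k\mid\lambda$ if the $k$ classes are equal, and $p\mid\lambda$ if $n$ is a power of $p$.

For $m$ different multiples of a positive integer $h$, the sum of the squared deviations from their mean is at least $h^2(m^3-m)/12$. Choose one $k$-coloring for each of $m\ge1$ eigenvalues. Theorem 2.2 gives

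$$(m-1)^3\le m^3-m\le\frac{3n^2}{h^2(k-1)}.$$

The three assertions are the cases $h=1$, $h=k$ and $h=k=p$. □

**Proof of Theorem 3.3.** Only the lower bound is needed. Fix $0<\varepsilon<1/2$.

*The parameters.* Apply Lemma 4.2, with $N=2g$, to the family of Lemma 4.1, and define $K$ on the new space $\Omega$ by (4.1). An entry of the new $K$ differs from an entry of the old one in at most four terms, hence by at most $4pg$. So there is an integer $X_0\ge1/\varepsilon$ such that for $X\ge X_0$,

$$\|K\|_\infty+3pg\le(1+2\varepsilon)\sqrt{2(p-1)X^3/3}. \tag{4.6}$$

The matrix $K$ has zero row sums, and $K\chi(\zeta_a^\sigma)=\sigma a|\Omega|\,\chi(\zeta_a^\sigma)$. Fix one such family for each integer $X$ in $[X_0,p^2X_0]$. As these are finitely many, $|\Omega|$ and $c_\Omega$ are bounded independently of $n$.

For large $n$ put $m_0=(1-2\varepsilon)c_pn^{2/3}$. Choose $t=p^\tau$ with $X_0\le m_0/(2t^2)<p^2X_0$, and use the family belonging to $X=\lfloor m_0/(2t^2)\rfloor$. Then $|\Omega|$ divides $t$ for large $n$. The number $|\Omega|t^2$ is a power of $p$ of order $n^{2/3}$, so by our hypothesis

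$$s=\frac{n}{|\Omega|t^2}$$

is an integer for large $n$. Its order is $n^{1/3}$.

*The colorings.* Let $V_0=\Omega\times\mathbb F_t^2$, and let $\operatorname{Tr}$ be the trace from $\mathbb F_t$ to $\mathbb F_p$. For $1\le a\le g$, $\sigma=\pm1$, $c\in\mathbb F_t$ and $u\in\mathbb F_t\setminus\{0\}$, put

$$\varphi(\omega,y)=\zeta_a^\sigma(\omega)+\xi(y),\qquad \xi(y)=\operatorname{Tr}\big(u(y_1+cy_2)\big).$$

These are $2gt(t-1)$ colorings of $V_0$, each with $p$ equal classes. The complex span of $F(\varphi)$ has the basis $\chi(\varphi)=\chi(\zeta_a^\sigma)\otimes\chi(\xi)$, where $\chi$ runs over the nontrivial characters.

*The matrix.* Let $\beta_0,\dots,\beta_{\tau-1}$ be a basis of $\mathbb F_t$ over $\mathbb F_p$. Regard $u_i=\operatorname{Tr}(u\beta_i)$ as an integer between 0 and $p-1$. Then $\iota(u)=\sum_iu_ip^i$ is a bijection from $\mathbb F_t$ onto $\{0,\dots,t-1\}$.

Let $T_v$ be the translation matrix on $\mathbb F_t^2$ given by $(T_vf)(y)=f(y+v)$. Let $J_c$ be the sum of the $T_v$ over the nonzero $v$ with $v_1+cv_2=0$. The $J_c$ are symmetric 0–1 matrices with zero diagonal and disjoint supports. On $\chi(\xi)$, the matrix $J_{c'}$ has eigenvalue $t-1$ if $c'=c$, and $-1$ otherwise. Define $B=B_1+B_2+B_3$ by

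$$B_1=\frac{pt}{|\Omega|}\,K\otimes\sum_{c\in\mathbb F_t}(-1)^{\iota(c)}(J_c+I),$$

$$B_2=\sum_{c\in\mathbb F_t}S\big(0,p\iota(c)\big)\otimes J_c,$$

$$B_3=\sum_{i=0}^{\tau-1}\sum_{j=0}^{p-1}\sum_{\alpha\in\mathbb F_p}S(\alpha j,\,jp^i)\otimes T_{(\alpha\beta_i,0)} .$$

All three are integer matrices with constant row sums. They are symmetric, since in $B_3$ transposition merely replaces $\alpha$ by $-\alpha$.

On $\chi(\varphi)$ the eigenvalue of $B_1$ is $p\sigma(-1)^{\iota(c)}at^2$. That of $B_2$ is $p\iota(c)t-p\binom t2$. That of $B_3$ is

$$\sum_{i,j}jp^i\sum_\alpha\chi\big(\alpha(u_i-j)\big)=p\,\iota(u).$$

None of these depends on $\chi$. Hence $B$ acts on all of $F(\varphi)$ as multiplication by

$$\mu=p\Big(\sigma(-1)^{\iota(c)}a\,t^2+\iota(c)\,t+\iota(u)-\binom t2\Big).$$

The residue of $\mu/p+\binom t2$ modulo $t^2$ determines $u$ and $c$, and then $\mu$ determines $\sigma$ and $a$. So the $2gt(t-1)$ eigenvalues are all different.

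*The size of the entries.* The second factor of $B_1$ has entries in $\{0,\pm1\}$, because $\sum_c(-1)^{\iota(c)}$ is 0 or 1. At most one $c$ contributes to a given entry of $B_2$. For each $(i,j)$, at most one $\alpha$ contributes to a given entry of $B_3$, and $\sum_{i,j}jp^i\le pt/2$. By Lemma 4.3,

$$\|B\|_\infty\le\frac{pt}{|\Omega|}\big(\|K\|_\infty+2pg+pg\big)+O(\tau).$$

Since $X\le m_0/(2t^2)$, we have

$$\sqrt{2(p-1)X^3/3}\le(1-2\varepsilon)^{3/2}\frac{n}{2pt^3}.$$

Together with (4.6) this gives, for large $n$,

$$2\|B\|_\infty+4\le(1+2\varepsilon)(1-2\varepsilon)^{3/2}s+O(\log n)\le s .$$

Lemma 4.4 now yields a connected simple graph on $|\Omega|t^2s=n$ vertices. In it the colorings $\varphi$ are consistent, with equal classes and different eigenvalues. Their number is

$$2gt(t-1)\ge(1-\varepsilon)^2(1-1/t)\,m_0 .$$

As $\varepsilon$ was arbitrary, the theorem follows. □

**Proof of Corollary 3.4.** Part (a) follows from Theorems 3.2 and 3.3 and from $E_p(n)\le M_p(n)$. In (b) and (c) the upper bounds are those of Theorem 3.2. For the lower bound in (b), round $n$ down to a multiple of the largest power of $p$ not exceeding $n^{3/4}$, and apply Theorem 3.3. For (c), apply (b) with a prime $p\ge k$ and merge classes. □

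## 5. The influence of the divisors of $n$

Some arithmetic condition on $n$ is necessary for a lower bound of order $n^{2/3}$, even if unequal classes are allowed. Let $\mathcal P$ be the set of the primes whose square divides $n$. Let $\nu$ be the number of the other prime divisors of $n$, and put

$$\delta=1-\prod_{p\in\mathcal P}\Big(1-\frac1p\Big).$$

**Theorem 5.1.** *For all $n,k\ge2$,*

$$M_k(n)\le\Big(\frac{3\delta^2n^2}{k-1}\Big)^{1/3}+2^{|\mathcal P|}-1+\nu .$$

*If $n$ is square-free, then $M_2(n)$ equals the number of prime factors of $n$.*

**Proof.** We begin with a divisibility argument of the kind used for independent events by Eisenberg and Ghosh [8]. For each eigenvalue under consideration choose a consistent $k$-coloring, a class $S$ of it, and a prime $p$ dividing the reduced denominator of $|S|/n$. Then $p\mid n$, and $p\mid\lambda$ by (4.5). If $p\notin\mathcal P$, then $p\nmid|S|$. Such a prime cannot be chosen twice, since independence requires $n$ to divide $|S||S'|$.

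After discarding at most $\nu$ eigenvalues, we are left with $m$ of them, each divisible by a member of $\mathcal P$. Put $e=2^{|\mathcal P|}-1$. We may assume $m>e$. By inclusion–exclusion, a closed interval of length $x$ contains at most $\delta x+e$ such integers. Let $y_1\le\dots\le y_m$ be the distances of the remaining eigenvalues from their mean. Then $j\le2\delta y_j+e$, and Theorem 2.2 gives

$$\frac{(m-e)^3}{3}\le\sum_{j=e+1}^m(j-e)^2\le4\delta^2\sum_jy_j^2\le\frac{\delta^2n^2}{k-1}.$$

This proves the inequality.

For square-free $n$ it reads $M_k(n)\le\nu$. Conversely, take the Cartesian product of the complete graphs on $p$ vertices, over the primes $p\mid n$. The coloring by the coordinate belonging to $p$ is consistent with eigenvalue $p$. Hence $M_2(n)\ge\nu$. □

For arbitrary class sizes and arbitrary $n$ we have not determined the best constant. The results above give

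$$(3/4)^{1/3}\le\limsup_{n\to\infty}\frac{M_2(n)}{n^{2/3}}\le3^{1/3}.$$

The upper value would be the true one if Theorem 5.1 accounted for every obstruction.

**Conjecture 5.2.** If $n\to\infty$ while the set $\mathcal P$ is fixed and nonempty, then $M_2(n)\sim(3\delta^2n^2)^{1/3}$.

Theorems 3.3 and 5.1 prove this when $\mathcal P=\{2\}$ and $[n]_2/n^{2/3}\to\infty$.
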